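\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Coupled Phase Oscillators at Two Temperatures:\\
Long-Range Order in One Dimension\\ with Unbounded Response Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

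\begin{document}
\maketitle

\begin{abstract}
Networks of phase oscillators with zero natural frequencies, symmetric attractive sine coupling and independent white noise are studied. In the linearized model, the variance of a phase difference lies between its values for the lowest and the highest nodal temperature, the temperature being the ratio of noise intensity to damping. In one dimension it therefore grows linearly with the distance. We prove that no such comparison holds for the nonlinear model. For any two distinct positive temperatures, however small and however close, we construct an unweighted one-dimensional network of finite range, using only these temperatures, in which every invariant distribution has long-range order and the rotation symmetry is spontaneously broken. The graph depends on the temperatures, and the response times of the nodes are unbounded. We prove that with bounded response times such a network cannot break the symmetry. We also show that, when the graph and the response times may be chosen, two temperatures suffice to approximate on a finite set of nodes every distribution that is invariant under rotation and reflection.
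\end{abstract}

\section{Introduction}\label{sec:intro}
A network of phase oscillators that is continually disturbed fluctuates around its synchronous state. How large these fluctuations are, and how far the graph determines them, is a basic question for power grids, consensus protocols and spin systems.

For the linearized model the answer is known. With uniform parameters the fluctuations are given by effective resistances, and they grow with the size of the network in one and two dimensions \cite{Bamieh}. Xi et al.\ \cite{Xi} allow each node its own response time $d_i$ and disturbance strength $b_i$. They express the variance matrix through the cycle space when the \emph{temperature} $T_i=b_i^2/(2d_i)$ is uniform. Otherwise they bound it between the matrices for the lowest and the highest temperature, whatever the response times. According to these bounds, slightly unequal temperatures have only a slight effect.

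For a uniform temperature the nonlinear model has the Gibbs measure of the XY model as an invariant distribution. For bounded couplings of finite range, this measure has no long-range order in one or two dimensions \cite{MW,Georgii}. For unequal temperatures the invariant distribution is not known. Simulations and spin-wave calculations indicate that two-dimensional XY models can order out of equilibrium when the dynamics is changed in a structural way, for instance by diffusive dynamics with two temperatures \cite{BR}, by vision cones \cite{LKM}, or by conserved multiplicative noise \cite{MK}. Discrete information can be stored in noisy one-dimensional automata \cite{Cirelson,Gacs}, by means of specially designed update rules. We know of no earlier proof that unequal temperatures alone can break a continuous symmetry in one or two dimensions with short-range symmetric couplings.

In this paper we keep the equations of \cite{Xi}, with zero natural frequencies and unit couplings, and we allow two arbitrary temperatures $0<T_-<T_+$. The graph and the response times are chosen depending on $T_\pm$. The contributions are the following.
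\begin{itemize}
\item[(i)] There is a one-dimensional network of finite range, with unbounded response times, in which every invariant distribution has order parameter close to one. Its rotation symmetry is spontaneously broken.
\item[(ii)] With bounded response times no one-dimensional network of finite range breaks this symmetry.
\item[(iii)] For finite networks, rotation and reflection symmetry are the only constraints, up to approximation, on the joint distribution of a given set of phases.
\end{itemize}

The construction starts from two coupled oscillators at different temperatures. Fogedby and Imparato \cite{FI} found that such a pair, placed in phase-shifted potentials, works as a motor. It is also known that a medium out of equilibrium can exert nonreciprocal or nongradient mean forces \cite{HS,BMN}, and that nonreciprocal forces can be traded for unequal temperatures \cite{Ivlev}. We show that this weak effect can be accumulated into a one-way coupling, and we use one-way couplings to carry a phase along a line with summable errors. The idea of protecting information by ever larger blocks goes back to \cite{Cirelson}.

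Section~\ref{sec:prelim} collects preliminaries on averaging. Section~\ref{sec:main} formulates the problem and states the results, which are illustrated in Section~\ref{sec:case}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notation and describes how fast oscillators are eliminated.

\subsection{Notations}
Let $\TT=\RR/2\pi\ZZ$ and $\ZZ_+=\{1,2,\dots\}$. The supremum norm is denoted by $\|\cdot\|$ and the modified Bessel functions by $I_k$. Recall that $I_0(t)>I_1(t)>\dots>0$ for $t>0$, with faster than exponential decay in $k$. Two numbers $0<T_-<T_+$ are fixed, and $T=T_-$. A node has temperature $T$ unless stated otherwise.

\subsection{Fields and Their Averages}
A \emph{field} on a finite set $V$ of nodes is a continuous map $F:\TT^V\to\RR^V$. We call $F_j$ the \emph{torque} on node $j$. Split the phases as $(x,y)$, give each $y$-node a response time $d_j>0$ and a temperature $T_j>0$, and put
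\[
L_y=\sum_j d_j^{-1}\big(T_j\partial_{y_j}^2+F_j(x,y)\partial_{y_j}\big).
\]
For each $x$ there is exactly one probability measure $\mu_x$ with $\int L_yu\,\dd\mu_x=0$ for all smooth $u(y)$. Indeed, such measures are the invariant distributions of the diffusion \cite[Theorem 4.9.17]{EK}, whose transition probabilities are equivalent to Lebesgue measure by Girsanov's theorem. Multiplying all $d_j$ by one factor does not change $\mu_x$.

The \emph{average} of a continuous function $H$ is $\overline H(x)=\int H(x,y)\mu_x(\dd y)$. To \emph{eliminate} $y$ is to replace the torques on the $x$-nodes by their averages. The result is the \emph{reduced field}. We use the following form of the averaging principle, cf.\ \cite{Kurtz}.

\begin{lemma}\label{lem:avg}
\begin{itemize}
\item[(i)] $\overline H$ is continuous, and it depends continuously on $(F,H)$ in the supremum norm.
\item[(ii)] For every $\sigma>0$ there is a smooth $u(x,y)$ with $H-\overline H\le L_yu+\sigma$.
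\item[(iii)] Let $y=(y',y'')$ and multiply the response times of $y''$ by $\Lambda$. As $\Lambda\to\infty$, $\overline H$ converges uniformly to the result of averaging first over $y'$ and then, with the reduced field, over $y''$.
\end{itemize}
\end{lemma}

By (i), (iii) and induction, any finite sequence of eliminations is reproduced, to any accuracy, by a suitable choice of response times.

\subsection{A Single Oscillator}
One oscillator with torque $G\in C(\TT)$ has the invariant density
\[
\rho[G](p)=\mathrm{const}\cdot\int_0^{2\pi}\exp\Big(-\frac1T\int_p^{p+s}G\Big)\dd s,
\]
and its flux $G\rho-T\rho'$ is constant. The map $\rho:C(\TT)\to C(\TT)$ is smooth, with derivatives bounded on bounded sets, and
\begin{equation}\label{eq:harnack}
\rho[G+e]\le \exp(4\pi\|e\|/T)\,\rho[G].
\end{equation}
Put $Y[G]=\int e^{\ii p}\rho[G](p)\,\dd p$. For $h\in\mathbb C$ let $G_h(p)=\im(he^{-\ii p})$, and let $\Pi$ be the Fourier projection onto these first harmonics. Then
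\begin{equation}\label{eq:Y}
Y[G_h]=\frac{I_1(|h|/T)}{I_0(|h|/T)}\frac h{|h|},\qquad
Y[G]=\frac h{2T}+O(\|G\|^2)\quad\text{if }\Pi G=G_h .
\end{equation}
The second formula follows from the stationarity identity $TY[G]=\ii\int Ge^{\ii p}\rho[G]\,\dd p$. We call $G$ \emph{odd about} $\psi$ if $G(\psi-p)=-G(\psi+p)$. In that case $e^{-\ii\psi}Y[G]$ is real.

\section{Problem Formulation and the Main Results}\label{sec:main}
We now define the model and state the results. They are proved in Section~\ref{sec:proofs}.

\begin{definition}
A \emph{network} consists of couplings $K_{ij}=K_{ji}\ge0$, response times $d_i>0$ and temperatures $T_i>0$. Its dynamics is
\begin{equation}\label{eq:model}
d_i\,\dd\theta_i=\tau_i(\theta)\,\dd t+\sqrt{2d_iT_i}\,\dd v_i,\qquad
\tau_i(\theta)=\sum_jK_{ij}\sin(\theta_j-\theta_i),
\end{equation}
where the $v_i$ are independent standard Brownian motions. A pair $\{i,j\}$ with $K_{ij}>0$ is a \emph{line}. A \emph{one-dimensional network of finite range} has node set $\ZZ_+$, bounded couplings, $d_i\ge1$ for all $i$, and $K_{ij}=0$ whenever $|i-j|$ exceeds some number $r$.
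\end{definition}

For such an infinite network, Picard iteration gives a unique strong solution and a Feller semigroup on $\TT^{\ZZ_+}$, cf.\ \cite{HoS}. Invariant distributions exist by compactness.

\begin{assumption}\label{ass}
$K_{ij}\in\{0,1\}$ and $T_i\in\{T_-,T_+\}$ for all $i,j$.
\end{assumption}

Consider a finite connected network with this assumption, linearized at $\theta=0$. Summing the line differences along a path in \cite[Theorem 3.13]{Xi} gives, for all response times,
\begin{equation}\label{eq:sandwich}
T_-R_{ij}\le \operatorname{Var}_{\rm lin}(\theta_i-\theta_j)\le T_+R_{ij},
\end{equation}
where $R_{ij}$ is the effective resistance. In one dimension $R_{ij}$ grows linearly with $|i-j|$.

If all temperatures equal $T$, the nonlinear system has the invariant density proportional to
\begin{equation}\label{eq:gibbs}
e^{-U/T},\qquad U(\theta)=-\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j),
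\end{equation}
again for all response times. For a one-dimensional network of finite range, the corresponding Gibbs measure is invariant and its correlations decay exponentially.

\begin{problem}
Determine whether the invariant distributions of \eqref{eq:model} obey any comparison of the type \eqref{eq:sandwich} with those for a uniform temperature. In particular, determine whether a one-dimensional network with nearly equal temperatures must be disordered.
\end{problem}

The answer to both questions is no.

\begin{theorem}\label{thm:order}
Let $0<T_-<T_+$ and $0<\varepsilon<1$. There are a connected one-dimensional network of finite range satisfying Assumption~\ref{ass}, with unbounded response times, and a set $B\subset\ZZ_+$ with $|B\cap\{1,\dots,n\}|\ge(1-\varepsilon)n$ for all $n$, such that the following hold.
\begin{itemize}
\item[(i)] Under every invariant distribution there is an angle $\Theta=\Theta(\theta)$ with $\E|e^{\ii\theta_i}-e^{\ii\Theta}|\le\varepsilon$ for all $i\in B$. In particular,
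\[
\E\cos(\theta_i-\theta_j)\ge1-2\varepsilon\quad(i,j\in B),\qquad
\E\Big|\frac1n\sum_{i\le n}e^{\ii\theta_i}\Big|\ge1-3\varepsilon\quad(n\ge1).
\]
\item[(ii)] There is an invariant distribution with $\E\cos\theta_i\ge1-\varepsilon$ for all $i\in B$. Its rotations are mutually singular invariant distributions.
\end{itemize}
\end{theorem}

Thus a network whose Gibbs measure is disordered at every temperature becomes ordered when some of its nodes are heated from $T_-$ to $T_+$. The response times play no role in \eqref{eq:sandwich} or \eqref{eq:gibbs}. For symmetry breaking, however, they have to be unbounded.

\begin{theorem}\label{thm:bounded}
Consider a one-dimensional network of finite range with $T_-\le T_i\le T_+$ and $\sup_id_i<\infty$. Every invariant distribution is invariant under common rotations of the phases.
\end{theorem}

For finite networks we determine everything that two temperatures can produce on a given set of nodes.

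\begin{definition}
A \emph{module} is a finite network satisfying Assumption~\ref{ass} with $n$ distinguished nodes, the \emph{terminals}, at mutual graph distance at least three. Response times and temperatures are specified only for the other nodes, which are called \emph{inner}. The \emph{mean torque} of the module is the field on the terminals obtained from $\tau$ by eliminating the inner nodes.
\end{definition}

Let $\mathcal F_n$ be the space of fields on $n$ nodes with $F(x+c\mathbf 1)=F(x)$ for all $c\in\TT$ and $F(-x)=-F(x)$. By uniqueness of $\mu_x$, every mean torque lies in $\mathcal F_n$. In particular, a module with one terminal has mean torque zero.

\begin{theorem}\label{thm:univ}
For all $0<T_-<T_+$ and all $n$, the mean torques of modules are dense in $\mathcal F_n$ for the supremum norm.
\end{theorem}

\begin{corollary}\label{cor}
Let $0<T_-<T_+$.
\begin{itemize}
\item[(i)] A probability measure on $\TT^n$ is a weak limit of $n$-node marginals of invariant distributions of finite networks satisfying Assumption~\ref{ass} if and only if it is invariant under $x\mapsto x+c\mathbf 1$ and $x\mapsto-x$.
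\item[(ii)] Take any finite network with all temperatures equal to $T_-$, and any $M\in\RR$. One can attach to each node a module having that node as its only terminal, so that the invariant distribution of the original phases is arbitrarily close, weakly, to the density proportional to $e^{-MU/T_-}$.
\end{itemize}
\end{corollary}

Both parts fail for a uniform temperature. Then all correlations $\E\cos(\theta_i-\theta_j)$ are nonnegative \cite{Ginibre}, and a subgraph attached at one node has no effect on the distribution of the other phases. The linear form of the latter fact is the independence of cycle-clusters in \cite[Corollary 3.12]{Xi}.

\begin{remark}
These results do not contradict the linear theory, which describes a fixed network near its synchronous state as the noise tends to zero. Here the temperatures are fixed first, and the invariant distribution includes the effect of phase slips. We give no bounds on the sizes of the modules, on the range $r$, or on the growth of the response times.
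\end{remark}

\section{Case study}\label{sec:case}
Two small examples show the mechanism and its consequence.

\begin{example}\label{ex:pair}
Consider the path $u,p,q,v$ with couplings $\eta,K,\eta$. Let $d_p=d_q=1$, and eliminate $p$ and $q$ together. For small $K$ and $\eta\to0$, the torque on $v$ is $\eta^2a\sin(u-v)+o(\eta^2)$ and the torque on $u$ is $\eta^2b\sin(v-u)+o(\eta^2)$. The proof of Lemma~\ref{lem:oneway} shows that $a,b>0$ and
\begin{equation}\label{eq:ratio}
\frac ab=1+\frac{5K^2(T_p-T_q)}{(T_p+T_q)(T_p+4T_q)(4T_p+T_q)}+O(K^3).
\end{equation}
For $T_p=2$ and $T_q=1$ this is $1+5K^2/162+O(K^3)$. A phase is thus transmitted slightly better from the hot side to the cold side. Connecting such paths in series multiplies the ratios, and connecting them in parallel restores the strength. This is where cycles enter.
\end{example}

\begin{example}
Consider a single line of unit strength between nodes $1$ and $2$, with an arbitrary one-terminal module attached to each end. By \eqref{eq:sandwich}, the linearized variance in the line lies in $[T_-,T_+]$. For small $T_+$ the line therefore appears safe, as does every other line of the network. By Corollary~\ref{cor}(ii), the true value of $\E\cos(\theta_1-\theta_2)$ can be made arbitrarily close to any number in $[-1,1]$ by the choice of the modules.
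\end{example}

\section{The Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
(i) If $x_k\to x$ and $F_k\to F$, every limit point of the corresponding measures solves the equation defining $\mu_x$. Uniqueness and compactness give the claim.

For the other parts, suppose that a probability measure $\nu$ of $(x,y)$ satisfies $\int L_yu\,\dd\nu=0$ for all smooth $u(x,y)$. Testing with $f(x)g(y)$, for $g$ in a countable $C^2$-dense set, shows that the conditional law of $y$ given $x$ is $\mu_x$.

(ii) If there is no such $u$, the affine space $\{H-\overline H-\sigma-L_yu\}$ misses the open cone of strictly negative functions. The Hahn--Banach theorem gives a probability measure $\nu$ that is nonnegative on this affine space. Then $\nu$ annihilates every $L_yu$, and $\int(H-\overline H)\dd\nu\ge\sigma$. This contradicts the preceding paragraph.

(iii) Let $\Lambda\to\infty$ and $x_\Lambda\to x$, and let $\nu$ be a limit point of the laws of $(y',y'')$. These laws annihilate $L_{y'}u+\Lambda^{-1}L_{y''}u$. Hence $\nu$ annihilates every $L_{y'}u$, which identifies the conditional law of $y'$. It also annihilates $L_{y''}u$ for $u=u(y'')$. So its $y''$-marginal is invariant for the reduced field.
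\end{proof}

\subsection{One-Way Couplings}
Let $\mathcal R_n$ be the closure of the set of mean torques. It is closed under addition, by gluing modules at their terminals. The family $(\mathcal R_n)$ is closed under adding, permuting and identifying terminals. The distance condition ensures that no multiple lines arise. By Lemma~\ref{lem:avg}, the family is also closed under elimination with temperatures in $\{T_-,T_+\}$. Let
\[
\mathcal C_n=\{F:\ tF\in\mathcal R_n\text{ for all }t\ge0\}.
\]
This is a closed convex cone. We drop the index $n$. Taking $\lfloor t/\eta\rfloor$ parallel copies gives the rule
\begin{equation}\label{eq:rule}
\eta\,(F+o(1))\in\mathcal R\ \text{ along a sequence }\eta\downarrow0
\quad\Longrightarrow\quad F\in\mathcal C .
\end{equation}

\begin{lemma}\label{lem:oneway}
Let $F_{a,b}$ be the field with torque $a\sin(u-v)$ on $v$ and $b\sin(v-u)$ on $u$. Then $F_{a,b}\in\mathcal C$ for all $a,b\ge0$.
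\end{lemma}

\begin{proof}
\emph{Step 1: symmetric lines.} Take a path of $\ell\ge3$ lines from $u$ to $v$. Its inner nodes have a Gibbs distribution. So the mean torque on $v$ is $T\partial_v\log Z$ and that on $u$ is its negative, where
\[
Z=1+2\sum_{k\ge1}\Big(\frac{I_k(1/T)}{I_0(1/T)}\Big)^\ell\cos k(u-v).
\]
As $\ell\to\infty$ the mean torque is therefore
\begin{equation}\label{eq:path}
\eta_\ell\,(F_{1,1}+o(1)),\qquad \eta_\ell=2Tm^\ell,\qquad m=I_1(1/T)/I_0(1/T).
\end{equation}
By \eqref{eq:rule}, $F_{1,1}\in\mathcal C$. Lines of any strength may thus be used in forming elements of $\mathcal R$.

\emph{Step 2: a small asymmetry.} Consider Example~\ref{ex:pair} with $T_p=T_+$ and $T_q=T_-$. Put
\[
\kappa=K/2,\quad S=T_p+T_q,\quad f_k=e^{\ii(kp+(1-k)q)},\quad \nu_k=T_pk^2+T_q(1-k)^2 .
\]
Stationarity applied to $f_k$ gives, for $M_k=\E f_k$,
\[
\nu_kM_k=\kappa(2k-1)(M_{k-1}-M_{k+1})
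+\ii\eta\,\E\big[\big(k\sin(u-p)+(1-k)\sin(v-q)\big)f_k\big].
\]
After division by $\nu_k$ this system is solved in $\ell^\infty(\ZZ)$ by a Neumann series, provided $\kappa$ is small.

At $\eta=0$ the law of $(p,q)$ is rotation invariant, and $p-q$ has density proportional to $\exp(4\kappa\cos(\cdot)/S)$. Its Fourier coefficients satisfy $g_j=g_{-j}=O(\kappa^{|j|})$ and
\[
g_0=1,\qquad g_1=2\kappa/S+O(\kappa^3),\qquad g_2=2\kappa^2/S^2+O(\kappa^4).
\]
The last term of the system, divided by $\eta\nu_k$, is $O(1/(1+|k|))$. By Lemma~\ref{lem:avg}(i) it thus converges in $\ell^\infty$, uniformly in $u,v$, to $(kg_{k-1}e^{\ii u}+(1-k)g_ke^{\ii v})/(2\nu_k)$. Consequently
\[
M_0=\tfrac\eta2\big(N_0e^{\ii u}+N'e^{\ii v}\big)+o(\eta),
\]
where $N'$ is real and $(N_k)$ is the bounded solution of
\[
\nu_kN_k=\kappa(2k-1)(N_{k-1}-N_{k+1})+kg_{k-1}.
\]
The torque on $v$ is $\eta\im(e^{-\ii v}M_0)$, so $a=N_0/2$.

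The Neumann series gives $N_3=O(\kappa^2)$ and $N_{-2}=O(\kappa^3)$. The four central equations are then
\begin{align*}
T_qN_0&=\kappa(N_1-N_{-1}),& T_pN_1&=1+\kappa(N_0-N_2),\\
\nu_2N_2&=3\kappa N_1+2g_1+O(\kappa^3),& \nu_{-1}N_{-1}&=3\kappa N_0-g_2+O(\kappa^4).
\end{align*}
They yield
\[
N_0=\frac{\kappa}{T_pT_q}\Big[1+\kappa^2\Big(\frac1{T_pT_q}-\frac3{T_p\nu_2}-\frac3{T_q\nu_{-1}}
-\frac4{S\nu_2}+\frac{2T_p}{S^2\nu_{-1}}\Big)+O(\kappa^3)\Big].
\]
The coefficient $b$ is obtained by exchanging $T_p$ and $T_q$. This exchanges $\nu_2=4T_p+T_q$ with $\nu_{-1}=T_p+4T_q$ and preserves the sum of the first three fractions. The two coefficients of $\kappa^2$ therefore differ by
\[
\frac2{S^2}\Big(\frac{3T_p+2T_q}{T_p+4T_q}-\frac{2T_p+3T_q}{4T_p+T_q}\Big)=\frac{20(T_p-T_q)}{S\nu_{-1}\nu_2}.
\]
This is \eqref{eq:ratio}. Fix a small $K$. By \eqref{eq:rule}, $F_{a,b}\in\mathcal C$ for some $a>b>0$.

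\emph{Step 3: series connection.} Let $F_{a,b},F_{a',b'}\in\mathcal C$. Put $\eta F_{a,b}$ on $(u,p)$ and $\eta F_{a',b'}$ on $(p,v)$, and eliminate $p$. By \eqref{eq:Y},
\[
\E e^{\ii p}=\frac{\eta}{2T}(ae^{\ii u}+b'e^{\ii v})+O(\eta^2).
\]
The reduced field is thus $\eta^2F_{aa',bb'}/(2T)+O(\eta^3)$, so $F_{aa',bb'}\in\mathcal C$. Hence $F_{1,(b/a)^n}\in\mathcal C$ for every $n$. In the limit $F_{1,0}\in\mathcal C$, and by symmetry $F_{0,1}\in\mathcal C$.
\end{proof}

\subsection{Transmission of a Phase}
A more accurate one-way coupling needs a larger module. To keep the range finite, we use only two fixed modules and control their errors by symmetry.

An \emph{$A$-link with error $\sigma$} from $p$ to $z$ is a module with mean torque $A\sin(p-z)+e_1(p-z)$ on $z$ and $e_2(p-z)$ on $p$, where $\|e_1\|,\|e_2\|\le\sigma$. The functions $e_1,e_2$ are necessarily odd. By Lemma~\ref{lem:oneway}, links exist for all $A>\sigma>0$. Their terminals lie in one component, since the mean torque is not zero, so we may take them connected.

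If $p$ receives a further torque $G$ and is eliminated, the link exerts on $z$ the torque
\[
\Psi(G)(z)=\int\big(A\sin(p-z)+e_1(p-z)\big)\,\rho[G+e_2(\cdot-z)](p)\,\dd p .
\]
This \emph{transfer map} is smooth on $C(\TT)$, with derivatives bounded on bounded sets. It commutes with rotations and with $G\mapsto-G(-\,\cdot)$. Hence $\Psi(0)=0$, and $\Psi$ preserves oddness about any angle. As $\sigma\to0$ with $A$ fixed, $\Psi$ and its derivative converge, uniformly on bounded sets, to those of $G\mapsto AG_{Y[G]}$.

The proof of the next lemma follows Koenigs' linearization argument \cite[\S8]{Milnor}.

\begin{lemma}\label{lem:amp}
There are a link, with transfer map $\Psi_{\rm a}$, and a number $\lambda>1$ such that the maps $\Phi_n(G)=\Psi_{\rm a}^n(\lambda^{-n}G)$ are uniformly Lipschitz on a neighborhood of $0$. For small $|h|$, $\Phi_n(G_h)$ converges uniformly to a limit $\Phi(h)=G_h+O(|h|^2)$, which is odd about $\arg h$.
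\end{lemma}

\begin{proof}
Take $A=4T$. By \eqref{eq:Y}, the derivative $D$ of $\Psi_{\rm a}$ at $0$ tends to $2\Pi$ as the error tends to zero. It commutes with rotations and reflections. So it commutes with $\Pi$ and acts on the first harmonics as a real scalar $\lambda$. Fix an error so small that $\lambda\ge3/2$ and $D$ has norm at most one on $\ker\Pi$. In the equivalent norm $|G|=\max(\|\Pi G\|,\|G-\Pi G\|)$, the operator $D$ then has norm $\lambda$. For some $C\ge1$ we have on the unit ball
\[
|\Psi_{\rm a}(G)-\Psi_{\rm a}(G')-D(G-G')|\le C\max(|G|,|G'|)\,|G-G'|.
\]
Let $c_1=1/(8C)$ and $|G|,|G'|\le c_1$. Induction on $j\le n$ gives
\[
|\Psi_{\rm a}^j(\lambda^{-n}G)-\Psi_{\rm a}^j(\lambda^{-n}G')|
\le\lambda^{j-n}|G-G'|\prod_{l<j}(1+2Cc_1\lambda^{l-n})\le2\lambda^{j-n}|G-G'|.
\]
Here the case $G'=0$ bounds the $l$-th iterates by $2c_1\lambda^{l-n}$, and the product is at most $e^{1/2}$. So $\Phi_n$ is $2$-Lipschitz on this ball.

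For $|h|\le c_1/2$ we have $\Phi_{n+1}(G_h)=\Phi_n(G')$, where $G'=\lambda^n\Psi_{\rm a}(\lambda^{-n-1}G_h)$ satisfies $|G'-G_h|\le C\lambda^{-n-2}|h|^2$. Hence
\[
|\Phi_{n+1}(G_h)-\Phi_n(G_h)|\le2C\lambda^{-n-2}|h|^2 .
\]
Summing over $n$ gives the convergence and the estimate. Oddness is preserved at each step.
\end{proof}

We call this link the \emph{amplifier}. By \eqref{eq:Y} there is $c_2\in(0,c_1/4]$ such that, for $0<c\le c_2$ and $\frac12\le|h|\le2$,
\begin{equation}\label{eq:small}
\|\Phi(ch)\|\le1,\qquad e^{-\ii\arg h}\,Y[\Phi(ch)]\ge c/(8T).
\end{equation}
For large $\ell$ define $n(\ell)$ by $c_2/\lambda<\lambda^{n(\ell)}\eta_\ell\le c_2$. Then $n(\ell)/\ell$ has a finite positive limit. From now on $\ell$ runs through a sequence along which $\lambda^{n(\ell)}\eta_\ell$ converges. Denote the limit by $c$, and put $a_*=\min(\frac12,c/(8T))$.

Fix $\delta\in(0,\frac14]$. By \eqref{eq:harnack} and \eqref{eq:Y} there is $A>1$ such that
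\begin{equation}\label{eq:aligned}
\int\cos(p-\psi)\,\rho[a\sin(\psi-\cdot)+e](p)\,\dd p\ge1-\delta
\qquad\text{whenever }a\ge a_*A,\ \|e\|\le2 .
\end{equation}
Fix an $A$-link with error at most one whose transfer map $\Psi_{\rm r}$ satisfies $\|\Psi_{\rm r}(G)-AG_{Y[G]}\|\le1$ for $\|G\|\le A+1$. We call it the \emph{relay}. Define
\[
\mathcal G(\psi)=\{a\sin(\psi-\cdot)+e:\ a_*A\le a\le A,\ \|e\|\le1,\ e\text{ odd about }\psi\}.
\]
If $G$ is odd about $\psi$, $\|G\|\le A+1$ and $e^{-\ii\psi}Y[G]\ge a_*$, then $\Psi_{\rm r}(G)\in\mathcal G(\psi)$. By \eqref{eq:aligned} and \eqref{eq:small}, this gives
\begin{equation}\label{eq:relay}
\Psi_{\rm r}(\mathcal G(\psi))\subset\mathcal G(\psi),\qquad
\Gamma(h):=\Psi_{\rm r}(\Phi(ch))\in\mathcal G(\arg h)\quad(\tfrac12\le|h|\le2).
\end{equation}
Put $\Xi(h)=Y[\Gamma(h)]$. The maps $\Gamma$ and $\Xi$ are continuous and commute with rotations, and
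\begin{equation}\label{eq:Xi}
\arg\Xi(h)=\arg h,\qquad 1-\delta\le|\Xi(h)|\le1 .
\end{equation}
The direction of $h$ is thus reproduced exactly, although the links are inexact.

A \emph{channel of length $\ell$} from $p$ to $z$ consists of three parts in series:
\begin{itemize}
\item a path of $\ell$ lines from $p$ to a node $t_0$, called the \emph{entrance};
\item $n=n(\ell)$ amplifiers, from $t_{j-1}$ to $t_j$ for $j=1,\dots,n$;
\item a relay from $t_n$ to $z$.
\end{itemize}
Replace the path and the links by their mean torques.

\begin{lemma}\label{lem:channel}
Let $\frac12\le|h|\le2$ and $\ell\to\infty$. Suppose that the torque on $t_0$, apart from that of the first amplifier, is $\eta_\ell(G_h+o(1))$ and does not depend on $t_1,\dots,t_n,z$. After elimination of $t_0,\dots,t_n$ in this order, the channel exerts on $z$ the torque $\Gamma(h)+o(1)$. This is uniform in $h$ and in all other phases if the hypothesis is.
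\end{lemma}

\begin{proof}
The input torque is $\lambda^{-n}(G_{ch}+o(1))$. So the torque on $z$ is $\Psi_{\rm r}(\Phi_n(G_{ch}+o(1)))$, and Lemma~\ref{lem:amp} applies.
\end{proof}

Along a channel the response times increase. They can be reset by storing the phase in many slow nodes and reading these with a running mean. For $0<w\le\frac14$, $N=\lceil w^{-3/2}\rceil$ and $z\in\TT^N$ define
\begin{equation}\label{eq:rec}
h_1=e^{\ii z_1},\qquad h_j=\Xi(h_{j-1})+we^{\ii z_j},\qquad \zeta(z)=h_N/|h_N| .
\end{equation}
By \eqref{eq:Xi}, $\frac12\le|h_j|\le2$. So $\zeta$ is continuous on all of $\TT^N$, and it commutes with rotations.

\begin{lemma}\label{lem:mean}
Let $z_1,\dots,z_N$ be independent, each with a density $\rho[G]$ for some $G\in\mathcal G(\psi)$. Then $\E|\zeta(z)-e^{\ii\psi}|\to0$ as $w\to0$, uniformly over these densities.
\end{lemma}

\begin{proof}
Take $\psi=0$ and let $\varphi_j=\arg h_j$. Then
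\[
\cos\varphi_j=\cos\varphi_{j-1}-\frac w{|\Xi(h_{j-1})|}\sin\varphi_{j-1}\sin(z_j-\varphi_{j-1})+O(w^2).
\]
Since $\E e^{\ii z_j}\in[1-\delta,1]$, this gives
\[
\cos\varphi_j=\cos z_1+w\sum_{l<j}\alpha_l\sin^2\varphi_l+\xi_j,\qquad\alpha_l\ge\tfrac12 ,
\]
where $\xi_j$ is the sum of a martingale with increments $O(w)$ and a term $O(Nw^2)$. By Doob's inequality, $\xi=\max_j|\xi_j|$ has expectation $O(w^{1/4})$.

Taking $j=N$ shows that some $l<N$ has $\sin^2\varphi_l\le(4+2\xi)/(w(N-1))$, which tends to zero in probability. Moreover,
\[
\cos\varphi_l\ge\cos z_1-\xi,\qquad \cos\varphi_N\ge\cos\varphi_l-2\xi .
\]
The density of $z_1$ is uniformly bounded, so $\cos z_1\ge-1+s$ with probability $1-O(\sqrt s)$ for every $s>0$. Hence $\cos\varphi_l\to1$ in probability, and then $\cos\varphi_N\to1$ in probability.
\end{proof}

\subsection{One-Dimensional Networks}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
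Choose $\delta$ with $7\sqrt\delta\le\varepsilon$, and fix the amplifier and the relay.

\emph{Step 1: the ideal fields.} For each $k\ge1$ choose an integer $s_k$ such that, with $w_k=m^{s_k}\le\frac14$, the expectation in Lemma~\ref{lem:mean} is at most $2^{-k}\delta$. Let $N_k$ and $\zeta_k$ be the corresponding objects in \eqref{eq:rec}. \emph{Level} $k$ consists of $N_k$ \emph{memory nodes}. When $k$ is fixed, we write $z$ for their phases, $x$ for those of level $k+1$, and $N=N_{k+1}$.

Let $h_N(x)$ be given by \eqref{eq:rec} with weight $w_{k+1}$. Define the field $F^k$ to be zero on $x$ and
\[
F^k_j(x,z)=\Gamma\big(\Xi^{j+1}(h_N(x))\big)(z_j)
\]
on $z_j$. By \eqref{eq:relay} and \eqref{eq:Xi}, these torques lie in $\mathcal G(\arg\zeta_{k+1}(x))$. Given $x$, the $z_j$ are independent under the invariant distribution of $F^k$. By Lemma~\ref{lem:mean} and \eqref{eq:aligned}, the functions
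\[
H_k=|\zeta_k(z)-\zeta_{k+1}(x)|,\qquad H_k'=|e^{\ii z_1}-\zeta_{k+1}(x)|
\]
therefore have averages at most $2^{-k}\delta$ and $\sqrt{2\delta}$, respectively.

Put $\beta_k=2^{-k}\delta/3$. For $H=H_k$ and for $H=H_k'$, Lemma~\ref{lem:avg}(ii) gives a smooth $u(x,z)$ with
\begin{equation}\label{eq:corr}
H\le\overline H+\sum_j\big(T\partial_{z_j}^2+F_j^k\partial_{z_j}\big)u+\beta_k .
\end{equation}
Choose $\sigma_k>0$ with $2\sigma_k\sum_j\|\partial_{z_j}u\|\le\beta_k$ for both functions $u$. All these data are fixed before the graph is built.

\emph{Step 2: the modules between the levels.} The module $\mathcal M_k$ has the terminals $x$ and $z$, and it consists of two parts.
\begin{itemize}
\item The \emph{reading part} has nodes $q_1,\dots,q_N$ and channels of length $\ell_{k+1}$ from $x_1$ to $q_1$ and from $q_{j-1}$ to $q_j$. For $j\ge2$, an extra path of $\ell_{k+1}+s_{k+1}$ lines joins $x_j$ to the entrance of the channel that ends at $q_j$.
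\item The \emph{writing part} has nodes $p_1,\dots,p_{N_k}$ and channels of length $\ell_k$ from $q_N$ to $p_1$, from $p_j$ to $p_{j+1}$, and from $p_j$ to $z_j$.
\end{itemize}
Let $\ell_k,\ell_{k+1}\to\infty$ in any manner. Eliminate first the inner nodes of all paths and links. Then eliminate $q_1,\dots,q_N,p_1,\dots,p_{N_k}$ in this order, each directly after the nodes $t_0,\dots,t_n$ of the channel ending at it. Finally eliminate the channels ending at the $z_j$, one at a time.

Suppose that one of the nodes $q_j,p_j$ receives $\Gamma(h)+o(1)$ from its incoming channel. By \eqref{eq:path}, its outgoing paths add only $o(1)$. So the average of its unit vector is $\Xi(h)+o(1)$, uniformly in the remaining phases. Each outgoing path then exerts on the next entrance the torque $\eta_\ell(G_{\Xi(h)}+o(1))$. An extra path from $x_j$ adds $\eta_\ell(w_{k+1}G_{e^{\ii x_j}}+o(1))$. Uniform error bounds are preserved by later averaging.

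When the turn of a channel comes, the torque on its entrance does not depend on its later nodes, except through its own first amplifier. Indeed, those nodes interact only through the links of that channel. So Lemma~\ref{lem:channel} applies at every stage. By induction, $q_j$ receives $\Gamma(h_j(x))+o(1)$, $p_j$ receives $\Gamma(\Xi^j(h_N(x)))+o(1)$, and $z_j$ receives $F^k_j+o(1)$. The torques on $x$ are $o(1)$ by \eqref{eq:path}.

Each $\ell_k$ occurs in at most two modules. We can therefore choose all $\ell_k\ge s_k$, and then the inner response times of each $\mathcal M_k$, such that
\begin{equation}\label{eq:acc}
\|\text{mean torque of }\mathcal M_k-F^k\|\le\min(\sigma_k,\sigma_{k+1}).
\end{equation}

\emph{Step 3: the layout.} We give the nodes positions in $\ZZ_+$. The levels $1,2,\dots$ receive consecutive intervals with common endpoints. The interval of level $k$ consists of $N_k+2$ cells of width $2\min(\ell_k,n(\ell_k))$. Number the cell boundaries $0,\dots,N_k+2$ from right to left. Put the node $p_j$ of $\mathcal M_k$ at boundary $j$, the $j$-th memory node at boundary $j+1$, and, if $k\ge2$, the node $q_j$ of $\mathcal M_{k-1}$ at boundary $j+2$.

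Every channel, with its extra path, then crosses exactly one cell, and each cell is crossed by at most three channels. Spread the paths evenly over the right half of the cell and the links over the left half. Put the inner nodes of a link at the position of its first terminal. The positions of adjacent nodes now differ by at most one. Since $n(\ell)/\ell$ has a finite positive limit, the number of nodes per position is bounded.

\emph{Step 4: the set $B$.} Let $\pi_k$ be the position of the first memory node of level $k$, and let $\pi_0=0$. Attach to this node a module $\mathcal P_k$ with the single terminal $y_0=z_1$. It consists of relays from $y_{j-1}$ to $y_j$, where $y_1,y_2,\dots$ have the positions $\pi_k,\pi_k-1,\dots,\pi_{k-1}+1$. Each $y_j$ with $j\ge1$ also forms a complete graph with $Q$ new nodes at its own position. Let $B$ be the set of all these new nodes.

Every position carries $Q$ nodes of $B$ and at most $W$ others, where $W$ does not depend on $Q$. Take $Q\ge W/\varepsilon$. Number the nodes by position, with those of $B$ first at each position. Then the network is connected and has finite range, and $B$ has the required density.

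The Gibbs density of the complete graph on $Q+1$ nodes is proportional to $\exp(|\sum_je^{\ii\theta_j}|^2/(2T))$. For $0<s<1$, the set where $|\sum_je^{\ii\theta_j}|\ge(1-s/2)(Q+1)$ has normalized Lebesgue measure at least $e^{-O(Q)}$. Since the exponent is quadratic in $Q$, the Gibbs probability that $|\sum_je^{\ii\theta_j}|\le(1-s)(Q+1)$ tends to zero. So, for large $Q$, the cosine of the angle between any two of these nodes has mean at least $1-\delta$. By rotation invariance this remains true when $y_j$ is frozen.

In $\mathcal P_k$, eliminate first the inner nodes of the relays and the nodes of $B$. The latter exert mean torque zero. Then eliminate $y_1,y_2,\dots$ in this order. By \eqref{eq:relay}, each $y_j$ receives a torque in $\mathcal G(y_0)$, plus a torque of norm at most one from the next relay. So \eqref{eq:aligned} applies. The iterated average of $|e^{\ii\theta_i}-e^{\ii z_1}|$ is thus at most $2\sqrt{2\delta}$ for each node $i\in B$ of $\mathcal P_k$. Choose the inner response times such that the true averages are at most $3\sqrt\delta$.

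Finally, rescale the inner response times of each module $\mathcal M_k$ and $\mathcal P_k$ to be at least one.

\emph{Step 5: the response times of the memory nodes.} Give the nodes of level $k$ the response time $D_k\ge1$. Let $\E$ refer to any invariant distribution of the infinite network. Then $\E Lf=0$ for its generator $L$ and every smooth $f$ of finitely many phases.

Let $y$ be the inner phases of one of $\mathcal M_{k-1},\mathcal M_k,\mathcal P_k$, where terms with $k-1=0$ are omitted. Let $g$ be a continuous function of $y$ and of the memory phases of levels $k-1,k,k+1$. We claim that
\begin{equation}\label{eq:replace}
\E g-\E\overline g\to0\qquad\text{as }\min(D_{k-1},D_k,D_{k+1})\to\infty,
\end{equation}
uniformly in the other $D_l$ and in the invariant distribution. Indeed, given $\sigma>0$, Lemma~\ref{lem:avg}(ii) provides a smooth $f$ with $g-\overline g\le L_yf+\sigma$. All torques are bounded, so $(L-L_y)f\to0$ uniformly. Hence $\E L_yf\to0$. The same argument for $-g$ proves the claim.

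Now let $u$ be as in \eqref{eq:corr}. The identity $D_k\E Lu=0$ reads
\[
\E\sum_j\big(T\partial_{z_j}^2+\tau_{z_j}\partial_{z_j}\big)u=O(D_k/D_{k+1}).
\]
The torque $\tau_{z_j}$ is a sum of contributions from $\mathcal M_k$, $\mathcal M_{k-1}$ and $\mathcal P_k$. By \eqref{eq:replace}, each may be replaced by its mean torque, with an error tending to zero. By \eqref{eq:acc}, the first mean torque is within $\sigma_k$ of $F_j^k$ and the second is within $\sigma_k$ of zero. The third is zero. If $D_{k-1},D_k,D_{k+1}$ and $D_{k+1}/D_k$ are large enough, \eqref{eq:corr} therefore gives $\E H\le\|\overline H\|+3\beta_k$. Applying \eqref{eq:replace} also to the functions of Step 4, we obtain
\begin{equation}\label{eq:three}
\E H_k\le2^{1-k}\delta,\qquad \E H_k'\le2\sqrt\delta,\qquad
\E|e^{\ii\theta_i}-e^{\ii z_1}|\le4\sqrt\delta
\end{equation}
for all nodes $i\in B$ of $\mathcal P_k$.

Since $\zeta_k$ is uniformly continuous, we may also require $D_k\ge k$ to be so large that every solution satisfies
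\begin{equation}\label{eq:slow}
\E|\zeta_k(z(t))-\zeta_k(z(0))|\le1/k\qquad(0\le t\le k).
\end{equation}
Each $D_k$ is subject to finitely many lower bounds, of which one involves $D_{k-1}$. So the $D_k$ can be chosen recursively.

\emph{Step 6: conclusion.} By the first bound in \eqref{eq:three}, $\zeta_k$ converges almost surely and in $L^1$ to a limit $e^{\ii\Theta}$, and $\E|\zeta_{k+1}-e^{\ii\Theta}|\le\delta$. The other two bounds give $\E|e^{\ii\theta_i}-e^{\ii\Theta}|\le7\sqrt\delta\le\varepsilon$ for $i\in B$. The rest of (i) follows from $1-\cos\varphi\le|e^{\ii\varphi}-1|$ and the triangle inequality.

For (ii), take a stationary solution $\theta(t)$. By \eqref{eq:slow}, $\Theta(\theta(t))=\Theta(\theta(0))$ almost surely for each $t$. The process $\theta(t)-\Theta(\theta(0))\mathbf 1$ solves \eqref{eq:model}. It equals $\theta(t)-\Theta(\theta(t))\mathbf 1$, so its law does not depend on $t$. This law is an invariant distribution under which $\Theta=0$. By (i) it satisfies $\E\cos\theta_i\ge1-\varepsilon$ on $B$. Its rotations are distinguished by the value of $\Theta$.
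\end{proof}

The next proof applies the spin-wave argument \cite{Pfister} in space and time, in the spirit of the relative entropy method of \cite{RV}.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Let $\theta(t)$ be a stationary solution. Fix $n\ge1$, $\psi\in[0,2\pi]$ and a large time $S$. Let $\chi(s)=1$ for $s\le n$, $\chi(s)=\log(S/s)/\log(S/n)$ for $n\le s\le S$, and $\chi(s)=0$ for $s\ge S$. Put
\[
\alpha_i(t)=\psi\,\chi(i+S-t),\qquad 0\le t\le S .
\]
Then $\alpha(0)=0$, and $\alpha_i(S)=\psi$ for $i\le n$. The process $\theta+\alpha$ solves \eqref{eq:model} with $\dd v_i$ replaced by $\dd v_i+u_i\,\dd t$, where
\[
u_i=\frac{d_i\dot\alpha_i+\tau_i(\theta)-\tau_i(\theta+\alpha)}{\sqrt{2d_iT_i}} .
\]
The torques depend only on phase differences within range $r$. So $u_i=0$ for $i>S+r$, and $|u_i|\le C/((i+S-t)\log(S/n))$ with $C$ independent of $S$. Hence
\[
\sum_i\int_0^Su_i^2\,\dd t\le\frac{C^2}{\log^2(S/n)}\sum_{i\le S+r}\frac1i\longrightarrow0 .
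\]
By Girsanov's theorem and Pinsker's inequality, the total variation distance between the laws of $\theta(S)+\alpha(S)$ and $\theta(S)$ tends to zero. The law of $(\theta_1,\dots,\theta_n)$ is therefore invariant under rotation by $\psi$.
\end{proof}

\subsection{Finite Networks}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Call a function $g(x,y)$ \emph{available} if the field with torque $g$ on the single node $y$, and zero on all $x$-nodes, lies in $\mathcal C$.

\emph{Step 1: if $g$ is available, so is $\langle g\rangle(x)=\frac1{2\pi}\int g(x,y)\,\dd y$.} Apply $\eta g$ to $y$, join $y$ to a new node $z$ by a line of strength $2T$, and eliminate $y$. The total torque on $y$ is $G=\eta g-2T\sin(y-z)$, so the torque on $z$ is $\eta g-G$. Let $\rho=\rho[G]$ and $J=G\rho-T\rho'$. Integrating $J$ and $J/\rho$ gives
\[
\int G\rho=2\pi J,\qquad 2\pi\eta\langle g\rangle=J\int\rho^{-1}.
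\]
As $\eta\to0$, $\rho$ tends to $e^{2\cos(y-z)}/(2\pi I_0(2))$. So the reduced torque on $z$ is $\eta\,\mathcal Kg+o(\eta)$, where $\mathcal K$ acts on the last variable with the Fourier multipliers
\[
\kappa_0=1-I_0(2)^{-2}>0.8,\qquad \kappa_j=I_{|j|}(2)/I_0(2)<0.7\quad(j\ne0).
\]
By \eqref{eq:rule}, $\kappa_0^{-N}\mathcal K^Ng$ is available for every $N$. It converges uniformly to $\langle g\rangle$, because $\sum_{j\ne0}(\kappa_j/\kappa_0)^N\to0$.

\emph{Step 2: $\pm\sin(x_2-x_1)$ are available.} Let $\omega(t)=I_1(t)/(tI_0(t))$. This function is not constant, so we can fix $t>0$ with $\gamma=t\omega'(t)/\omega(t)\ne0$. Lemma~\ref{lem:oneway} provides the field with the torques
\begin{align*}
&Tt\sin(y-p)+T\eta\sin(x_1-p)&&\text{on }p,\\
&T\omega(t)^{-1}\sin(p-q)+T\eta\sin(x_2-q)&&\text{on }q,\\
&\omega(t)^{-1}\sin(q-y)&&\text{on }y,
\end{align*}
and the last torque may be multiplied by any positive number. Eliminate $p$ and then $q$. Put $P(h)=h\,\omega(|h|)/\omega(t)$ and $w_j=e^{\ii(x_j-y)}$. By \eqref{eq:Y}, the function
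\[
g=\im P\big(P(t+\eta w_1)+\eta w_2\big)
\]
is available. For small $\xi$,
\[
\re P(t+\xi)=t+(1+\gamma)\re\xi+O(|\xi|^2),\qquad
\im P(t+\xi)=\Big(1+\frac\gamma t\re\xi\Big)\im\xi+O(|\xi|^3).
\]
Therefore
\[
g=\eta\im(w_1+w_2)+\frac{\gamma\eta^2}t\Big[\re w_1\im w_1+\big((1+\gamma)\re w_1+\re w_2\big)\im(w_1+w_2)\Big]+O(\eta^3).
\]
Since $\langle\re w_j\im w_k\rangle=\frac12\sin(x_k-x_j)$, we get
\[
\langle g\rangle=\frac{\gamma^2\eta^2}{2t}\sin(x_2-x_1)+O(\eta^3).
\]
By Step 1 and \eqref{eq:rule}, $\sin(x_2-x_1)$ is available. Exchanging $x_1$ and $x_2$ gives the other sign.

\emph{Step 3: products.} Let $\mathcal S$ be the set of functions $f$ of $x\in\TT^n$ such that $\pm f$ are available. It is a closed linear space, and it contains every $\sin(x_j-x_k)$. Let $f\in\mathcal S$ and $s\in\RR$. Give a new node $p$ the torque $sf(x)+\eta\sin(x_j-p)$. By Step 2 we may give $y$ any real multiple of the torque $2\eta^{-1}\sin(p-x_k)$. Stationarity applied to $e^{\ii p}$ yields
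\[
(T-\ii sf)\,\E e^{\ii p}=\tfrac\eta2e^{\ii x_j}+o(\eta).
\]
Eliminating $p$ and letting $\eta\to0$ shows that $\im\big(e^{\ii(x_j-x_k)}/(T-\ii sf)\big)\in\mathcal S$. Differentiation at $s=0$ gives $f\cos(x_j-x_k)\in\mathcal S$.

\emph{Step 4: density.} Let $F\in\mathcal F_n$. By Fej\'er's theorem, each $F_i$ is a uniform limit of linear combinations of functions $\sin(a\cdot x)$ with $a\in\ZZ^n$ and $\sum_ja_j=0$. Such a function is a linear combination of products of sines and cosines of differences, with an odd number of sines in each product. Pairs of sines are removed by the identity
\[
\sin(x_1-x_2)\sin(x_3-x_4)=\cos(x_1-x_3)\cos(x_2-x_4)-\cos(x_1-x_4)\cos(x_2-x_3).
\]
So $F_i\in\mathcal S$ by Step 3. Identifying $y$ with $x_i$ and summing over $i$ gives $F\in\mathcal R_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The symmetries are necessary because the invariant distribution is unique. Conversely, by convolution it suffices to treat a smooth positive symmetric density $\varrho$. The field $T\nabla\log\varrho$ lies in $\mathcal F_n$ and has $\varrho$ as its invariant density. Approximate this field by Theorem~\ref{thm:univ}, and make the terminals slow. Lemma~\ref{lem:avg}(i),(iii) give the claim.

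(ii) For each original node $x_i$ add a node $z_i$, with torque $K\sin(z_i-x_i)$ on $x_i$ and $MK\sin(x_i-z_i)$ on $z_i$. Given $z$, the invariant density of $x$ is proportional to
\[
\exp\Big(-U(x)/T+K\sum_i\cos(x_i-z_i)/T\Big).
\]
Let $Z(z)$ be its integral. The reduced field on $z$ is $MT\nabla\log Z$, whose invariant density is proportional to $Z^M$. As $K\to\infty$, a constant multiple of $Z$ converges uniformly to $e^{-U/T}$, and $x-z\to0$ in probability. So the law of $x$ tends to the stated one.

For fixed $K$, approximate the field on each pair $(x_i,z_i)$ by a module, using Theorem~\ref{thm:univ}. By Lemma~\ref{lem:avg}, the elimination of the inner nodes, then of $x$, then of $z$, is reproduced by suitable response times. A common factor restores the original response times of $x$. The module at $x_i$, with $z_i$ counted as an inner node, has $x_i$ as its only terminal.
\end{proof}

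\section{Conclusions}\label{sec:concl}
The bounds of the linear theory for unequal temperatures have no general counterpart for the invariant distributions of the nonlinear model. With a suitable graph and unbounded response times, any difference between two temperatures orders a one-dimensional network. On a finite set of nodes it can approximate every distribution allowed by symmetry.

The networks constructed here are designed for this purpose, and we make no claim about typical ones. Theorem~\ref{thm:bounded} excludes symmetry breaking in one dimension when the response times are bounded. Whether unequal temperatures can break the symmetry in two dimensions with bounded response times remains open.

\end{document}
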